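# A short proof that Newton's iterates can converge to non-stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract** Mascarenhas showed that Newton's method for minimization can converge to a non-stationary point even though every step satisfies the Wolfe conditions and the Hessian at every iterate is positive definite. We give a short proof of his result, with two explicit separable functions of two variables that cover the same two types of singular Hessian as his examples. The verification consists of exact identities and one elementary inequality. Our functions are of class $C^3$ and work for all Wolfe parameters $0<\eta<\beta<1$, provided that we start far enough along the sequence of iterates.

## 1. Introduction

Newton's method with a line search is a standard way to minimize a $C^2$ function $f:\mathbb R^n\to\mathbb R$, and it is natural to ask whether its limits must be stationary. The iterates are defined by

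$$\nabla^2 f(x_k)s_k=-\alpha_k\nabla f(x_k), \tag{1}$$

$$x_{k+1}=x_k+s_k. \tag{2}$$

Given $0<\eta<\beta<1$, a step size $\alpha_k>0$ is acceptable if it meets the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le \eta\,\nabla f(x_k)^ts_k, \tag{3}$$

$$\nabla f(x_{k+1})^ts_k\ge \beta\,\nabla f(x_k)^ts_k. \tag{4}$$

We consider only runs in which

$$\nabla^2 f(x_k)\ \text{ is positive definite at every iterate.} \tag{5}$$

Fletcher [2] asked whether such a run can accumulate at a point $z$ with $\nabla f(z)\ne0$. Byrd, Marazzi and Nocedal [1] excluded one kind of point. We recall their result, as quoted in [5], only for context.

**Theorem 1.** *Let $f\in C^2$ and let $x_k$ obey (1)–(5). The iterates stay away from every point $z$ at which both of the following hold:*

*(a) the rank of $\nabla^2f(z)$ is $n-1$;*

*(b) $\nabla f(z)$ is not in the range of $\nabla^2 f(z)$.* □

Mascarenhas [5] answered Fletcher's question and showed that neither (a) nor (b) can be dropped. He gave two explicit functions of two variables, with locally Lipschitz Hessians and analytic outside a coordinate axis, which satisfy (1)–(5) for $\eta=1/2$ and $\beta=3/4$. We prove his result in the following slightly stronger form, writing $x=(a,b)^t$.

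**Theorem 2.** *There are explicit $C^3$ functions $f_1,f_2:\mathbb R^2\to\mathbb R$, analytic outside the axis $b=0$, and a sequence $x_k\to0$ with these properties.*

*(i) For all $0<\eta<\beta<1$ there is $k_0$ such that both functions satisfy (1)–(5), with $\alpha_k>0$, for $k\ge k_0$. If $\eta\le16/19$ we can take $k_0=1$.*

*(ii) $\nabla f_1(0)=\nabla f_2(0)=(1,0)^t$, $\ \nabla^2f_1(0)=\operatorname{diag}(2,0)$ and $\nabla^2f_2(0)=0$. Thus, at $z=0$, the function $f_1$ satisfies (a) but not (b), and $f_2$ satisfies (b) but not (a).*

The idea is geometric. At a point of the diagonal $a=u$, the Newton direction for $\phi(a)+8\phi(u)$ is parallel to the diagonal. Substituting $u=h(b)$ bends the diagonal into the curve $a=h(b)$. At a point of this curve where $h''=0$, the substitution is affine to second order, so the Newton direction is tangent to the curve. We therefore need a curve with a sequence of such points, each lying on the tangent at the previous one. By self-similarity, it suffices to arrange this at a single point.

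Several ingredients come from [5]: geometric iterates on a power curve, a factor periodic in $\ln|b|$ that adjusts derivatives at the iterates, and the outer functions $t+t^2$ and $t+t^3$. The simplification comes from adding two copies of $\phi$ and stepping along tangents. The Hessian is then diagonal, and the asymptotic expansions, the determinant estimates and the separate calculations for the two examples are no longer needed.

Two other works are close to ours. In [4], Mascarenhas uses Whitney's extension theorem to make Newton's iterates approach a non-stationary cycle. Jarre and Toint [3] obtain convergence to a non-stationary point with strictly convex $C^2$ functions, in one example for Wolfe line searches and in another for exact ones. As we recall it, their Wolfe example is also separable and has zigzagging iterates, and we claim no novelty for these features. We rely on the abstract of [3] and on this recollection, and do not offer a line by line comparison. The proof of Theorem 2 does not involve convexity of $f$, but a variant of similar length provides it.

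**Theorem 3.** *Given $0<\eta<\beta<1$, there are two strictly convex $C^3$ functions on $\mathbb R^2$, depending on $\eta$ and $\beta$, for which the same sequence $x_k\to0$ satisfies (1)–(5), with $\alpha_k>0$, for all large $k$. Both have gradient $(1,0)^t$ at the origin, and their Hessians there are $\operatorname{diag}(1,0)$ and $0$.*

As in [5], our step sizes tend to zero. We show that the Wolfe conditions accept them, not that a particular implementation would choose them.

## 2. The examples

Both examples use the iterates

$$x_k=\begin{pmatrix}a_k\\ b_k\end{pmatrix}=\begin{pmatrix}16^{-k}\\ (-2)^{-k}\end{pmatrix},\qquad k\ge0, \tag{6}$$

and an objective function of the form

$$f(a,b)=\phi(a)+8\,\phi(h(b)). \tag{7}$$

Here $h(0)=0$ and, for $b\neq0$,

$$h(b)=b^4\Bigl(1-\frac{27}{8}\sigma(b)+\frac{93}{16}\sigma(b)^2\Bigr),\qquad \sigma(b)=\frac{\sin(\omega\ln|b|)}{\omega},\qquad \omega=\frac{2\pi}{\ln2}. \tag{8}$$

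The examples differ only in $\phi$, which is given in Table 1. In both cases $\phi'(t)\ge1$ and $\phi''(t)>0$ for $t>0$.

**Table 1.** The functions of Theorem 2

| Function | $\phi(t)$ | $\nabla f(0)$ | $\nabla^2f(0)$ | (a) | (b) |
|---|---|---|---|---|---|
| $f_1$ | $t+t^2$ | $(1,0)^t$ | $\operatorname{diag}(2,0)$ | holds | fails |
| $f_2$ | $t+t^3$ | $(1,0)^t$ | $0$ | fails | holds |

**Proof of Theorem 2.** For $b\ne0$ the function $h$ is analytic, and $h^{(j)}(b)$ is $b^{4-j}$ times a trigonometric polynomial in $\omega\ln|b|$. Hence $h,h',h'',h'''$ tend to $0$ as $b\to0$, so $h\in C^3(\mathbb R)$ and these four functions vanish at $0$. This gives the stated regularity of $f$, together with $\nabla f(0)=(1,0)^t$ and $\nabla^2f(0)=\operatorname{diag}(\phi''(0),0)$. Part (ii) follows.

Since $\sigma(1)=0$, $\sigma'(1)=1$ and $\sigma''(1)=-1$, we have

$$h(1)=1,\qquad h'(1)=4-\frac{27}{8}=\frac58,\qquad h''(1)=12-7\cdot\frac{27}{8}+2\cdot\frac{93}{16}=0.$$

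The identity $h(-b/2)=h(b)/16$ and its first two derivatives carry these values to all the iterates:

$$h(b_k)=a_k,\qquad p_k:=h'(b_k)=\frac58\,b_k^3,\qquad h''(b_k)=0. \tag{9}$$

Let $\delta_k=a_{k+1}-a_k=-\frac{15}{16}b_k^4<0$. As $b_{k+1}-b_k=-\frac32b_k$, we get $p_k(b_{k+1}-b_k)=\delta_k$, which is the tangent property described in the introduction. Therefore (7) and (9) give, for $s_k=x_{k+1}-x_k$,

$$s_k=\delta_k\begin{pmatrix}1\\ 1/p_k\end{pmatrix},\qquad \nabla f(x_k)=\phi'(a_k)\begin{pmatrix}1\\ 8p_k\end{pmatrix},\qquad \nabla^2f(x_k)=\phi''(a_k)\begin{pmatrix}1&0\\0&8p_k^2\end{pmatrix}. \tag{10}$$

We now read the required conditions from (10).

The Hessian is diagonal with positive diagonal entries, so (5) holds (✓).

The product $\nabla^2f(x_k)s_k$ equals $\phi''(a_k)\delta_k\,(1,8p_k)^t$. Thus (1) and (2) hold with $\alpha_k=-\delta_k\phi''(a_k)/\phi'(a_k)>0$ (✓).

Because $p_{k+1}=-p_k/8$, the slopes at the two ends of the step are

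$$\nabla f(x_k)^ts_k=9\phi'(a_k)\delta_k<0,\qquad \nabla f(x_{k+1})^ts_k=\phi'(a_{k+1})\delta_k\Bigl(1+\frac{8p_{k+1}}{p_k}\Bigr)=0. \tag{11}$$

Hence (4) holds for every $\beta>0$ (✓).

Finally, $f(x_k)=9\phi(a_k)$, and $\phi'\ge1$ on $[a_{k+1},a_k]$. It follows that

$$f(x_{k+1})-f(x_k)\le 9\delta_k=\frac{\nabla f(x_k)^ts_k}{\phi'(a_k)},$$

so (3) holds whenever $\eta\,\phi'(a_k)\le1$. Since $\phi'(a_k)\le1+3\cdot16^{-k}$, this is true for all large $k$, and for all $k\ge1$ if $\eta\le16/19$ (✓). This proves part (i). □

By (5) and (11), each $x_{k+1}$ is also a strict local minimizer of $f$ on the search line. We do not claim that it is the first or the global minimizer on that line.

We close with the convex variant, which is not needed for the result of [5].

**Proof of Theorem 3.** Keep $x_k$ and $\sigma$ as above. For $m\in\{1,3\}$ and a constant $\lambda>0$ to be chosen, let

$$f(a,b)=\int_0^a e^{t^m}\,dt+\int_0^b g(t)\,dt,\qquad g(b)=\lambda b^3\exp\Bigl(\frac5{32}b^{4m}-3\sigma(b)\Bigr),\qquad g(0)=0.$$

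As $b\to0$ we have $g^{(j)}(b)=O(|b|^{3-j})$ for $j\le2$. Thus $f\in C^3$ and $\nabla f(0)=(1,0)^t$, while $\nabla^2f(0)$ is $\operatorname{diag}(1,0)$ for $m=1$ and $0$ for $m=3$. For $b\ne0$,

$$g'(b)=\frac{g(b)}{b}\Bigl(3-3\cos(\omega\ln|b|)+\frac{5m}{8}b^{4m}\Bigr)>0. \tag{12}$$

Both integrands are strictly increasing, so $f$ is strictly convex. At $b=b_k$ the cosine in (12) equals $1$, and hence

$$\nabla^2f(x_k)=m\,a_k^m\operatorname{diag}\Bigl(\frac{e^{a_k^m}}{a_k},\ \frac{5g(b_k)}{8b_k}\Bigr).$$

This matrix is positive definite. Multiplying it by $s_k=-\bigl(\frac{15}{16}a_k,\ \frac32b_k\bigr)^t$ gives (1) with $\alpha_k=\frac{15}{16}m\,a_k^m>0$ (✓).

Since $\sigma(b_k)=0$, we have $g(b_k)/b_k^3\to\lambda$. Consequently,

$$\frac{\nabla f(x_k)^ts_k}{a_k}\to-\frac{15+24\lambda}{16},\qquad \frac{\nabla f(x_{k+1})^ts_k}{a_k}\to-\frac{15-3\lambda}{16}.$$

The second limit divided by the first is $(5-\lambda)/(5+8\lambda)$, which takes every value in $(0,1)$ as $\lambda$ ranges over $(0,5)$. Choose $\lambda$ so that this quotient lies in $(\eta,\beta)$. Then, for all large $k$,

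$$\beta\,\nabla f(x_k)^ts_k\le\nabla f(x_{k+1})^ts_k\le\eta\,\nabla f(x_k)^ts_k.$$

The left inequality is (4). The right one implies (3), because $f(x_{k+1})-f(x_k)\le\nabla f(x_{k+1})^ts_k$ by convexity (✓). □
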